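\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.54cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\GBC}{\textup{QRAP-NonSep-GBC}}
\newcommand{\LC}{\textup{QRAP-NonSep-LC}}

\title{Quadratic nonseparable resource allocation in linear time\\ and beyond convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of a resource over $n$ activities that are partitioned into subsets, with quadratic costs and bounds on both the individual amounts and the subset totals. The weights of the totals may be negative. Schoot Uiterkamp, Gerards, and Hurink solved this problem in $O(n\log n)$ time when its Hessian is positive definite. We improve both the running time and the hypothesis. First, every instance whose objective is convex on the feasible set can be solved in deterministic $O(n)$ time. The method extends to laminar families of depth~$d$, where it takes $O(n\min\{d,\log n\})$ time. Second, if a fixed number $k\geq1$ of subsets have a nonconvex cost, a global optimum can be found in $O(n^{\lceil k/2\rceil}\log^3 n)$ time. For $k=1$ the complexity is $\Theta(n\log n)$ in the algebraic computation tree model. Finally, the strictly convex problem with integer variables is NP-hard, which refutes a conjecture of the same authors unless $\mathrm{P}=\mathrm{NP}$.
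\end{abstract}

\section{Introduction}
\label{sec_intro}

In a resource allocation problem, a fixed amount $R$ has to be divided at minimum cost over activities $\cN:=\{1,\ldots,n\}$, each of which accepts an amount between given bounds. If the cost is a sum of convex quadratic functions of single variables, linear time suffices \cite{Brucker}. This article is about a version in which the activities are partitioned into subsets $\cN_1,\ldots,\cN_m$ whose totals have costs and bounds of their own. Writing $x(S):=\sum_{i\in S}x_i$, the problem reads
\begin{align*}
\GBC:\ \min_{x\in\mathbb{R}^n}\ &\sum_{j=1}^m \frac12 w_j\,x(\cN_j)^2+\sum_{i=1}^n\left(\frac12a_ix_i^2+b_ix_i\right)\\
\text{s.t. }&x(\cN)=R,\\
&L_j\leq x(\cN_j)\leq U_j,\quad j\in\{1,\ldots,m\},\\
&l_i\leq x_i\leq u_i,\quad i\in\cN.
\end{align*}
All data are real, $a_i>0$, and $w_j$ may have either sign. Define
\[
A_j:=\sum_{i\in\cN_j}\frac1{a_i},\qquad r_j:=w_j+\frac1{A_j}.
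\]
The cost associated with $\cN_j$ is strictly convex if $r_j>0$ and convex if $r_j\geq0$. If $r_j<0$, its Hessian has exactly one negative eigenvalue, and we call the subset \emph{nonconvex}.

Schoot Uiterkamp, Gerards, and Hurink \cite{SGH} introduced the problem to model three-phase charging of electric vehicles. Assuming $r_j>0$ for all~$j$, they gave two $O(n\log n)$ algorithms. They obtained $O(n\log C)$ time if all subsets have size~$C$ and $O(n)$ time if $w=0$. We know of no better bound for their general problem. They also conjectured that its integer version is solvable in strongly polynomial time, and proposed an extension to laminar families as a research direction.

In this extension, $\cL$ is a family of nonempty subsets of $\cN$, any two of which are nested or disjoint. It contains $\cN$ and all singletons and is given as a tree, whose height $d\geq1$ we call its \emph{depth}. With finite bounds $L_S,U_S$, the problem is
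\begin{align*}
\LC:\ \min_{x\in\mathbb{R}^n}\ &\sum_{S\in\cL}\left(\frac12w_S\,x(S)^2+b_S\,x(S)\right)\\
\text{s.t. }&x(\cN)=R,\qquad L_S\leq x(S)\leq U_S,\quad S\in\cL.
\end{align*}
For $w\geq0$, it is a convex flow problem on a series-parallel network and can be solved in $O(n^2)$ time \cite{Tamir,MST}. Time $O(n\log n)$ is known for linear costs \cite{BoothTarjan}, and for separable quadratic costs when the totals have only upper bounds \cite{HochbaumHong}. Without convexity, general quadratic programming is NP-hard already with one negative eigenvalue \cite{PardalosVavasis}. Box-constrained problems whose interaction graph is a forest take $O(n^2)$ time \cite{DelPia}, but that class allows neither a resource constraint nor dense blocks in the Hessian.

In this article, we solve all convex instances of Problem~\GBC{} in linear time and give an exact algorithm for the nonconvex ones. The logarithmic factor in \cite{SGH} comes from sorting the breakpoints within each subset. We avoid it by prune-and-search, in the tradition of \cite{Zemel,MegiddoTamir}. Our pivot is a weighted median of medians, an idea from selection algorithms \cite{JohnsonMizoguchi,GalilMegiddo}. The closest use of it that we know is the recent preprint \cite{Linf}, which solves another two-level problem, projection onto the $\ell_{1,\infty}$ ball, in linear time. We develop a search of this kind that admits negative weights and any number of levels, and we reduce its dependence on the number of levels from exponential to linear. An extra level is what allows us to treat convex instances with an indefinite Hessian. For nonconvex instances, we combine the splitting idea of \cite{HorowitzSahni} with Monge matrix searching \cite{SMAWK}.

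All our algorithms are deterministic. As in \cite{SGH}, arithmetic operations and comparisons on reals take unit time. Only in Theorem~\ref{th_nonconvex}(b) do we also count finding the real roots of a polynomial of bounded degree as one operation, as is customary for lower envelopes \cite{SharirAgarwal}.

Section~\ref{sec_mot} relates the new instance classes to the charging application. Section~\ref{sec_analysis} characterizes the convex instances and proves a monotonicity property, on which the search in Section~\ref{sec_sol} is built. Section~\ref{sec_alg} contains the resulting algorithms and the lower bounds, and Section~\ref{sec_concl} lists open questions.

In short, we prove the following:
\begin{enumerate}
\item Problem~\GBC{} can be solved in $O(n)$ time whenever its objective is convex on the feasible set, whatever the subset sizes and the signs of the weights (Theorem~\ref{th_linear}). Problem~\LC{} can be solved in $O(n\min\{d,\log n\})$ time if the total cost within each $S\in\cL$ is convex (Theorem~\ref{th_laminar}).
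\item With one nonconvex subset, Problem~\GBC{} can be solved in $O(n\log n)$ time, which is optimal. With a fixed number $k\geq2$ of them, it can be solved in $O(n^{\lceil k/2\rceil}\log^3n)$ time and is at least as hard as $k$-SUM (Theorems~\ref{th_nonconvex}--\ref{th_ksum}).
\item The integer version is NP-hard for strictly convex instances with subsets of size two (Theorem~\ref{th_integer}).
\end{enumerate}

\section{Motivation}
\label{sec_mot}

In the charging model of \cite{SGH}, a subset is a time interval and its elements are the three phases. The objective gives weight $W_1$ to the squared total load and weight $W_2>0$ to the unbalance between phases. This results in $w_j=2W_1-W_2$ and $a_i=3W_2$, so that $r_j=2W_1$.

Three variants of this model fall outside the assumptions of \cite{SGH}. If only unbalance matters, then $r_j=0$. If a large total load is rewarded in a few intervals by choosing $W_1<0$ there, these intervals become nonconvex subsets. Finally, a battery requires bounds on the cumulative totals $x(\cN_1\cup\cdots\cup\cN_j)$. This last problem, left for future work in \cite{SGH}, is an instance of Problem~\LC{}, and Theorem~\ref{th_laminar} solves it in $O(n\log n)$ time.

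\section{Analysis}
\label{sec_analysis}

We first reduce the convex instances of Problem~\GBC{} to laminar instances of depth at most three. We then write the optimality conditions of laminar instances as equations on a tree and show that their solutions are monotone.

\subsection{Elimination of fixed variables and totals}
\label{sec_elim}

Given an instance of Problem~\GBC{} with $l\leq u$, replace $L_j$ by $\max\{L_j,l(\cN_j)\}$ and $U_j$ by $\min\{U_j,u(\cN_j)\}$. The instance is feasible exactly if $L\leq U$ and $\sum_jL_j\leq R\leq\sum_jU_j$, which we assume from now on. Substitute all variables with $l_i=u_i$, adjust $b$, $L$, $U$, and $R$, and drop empty subsets.

The total of a subset is fixed if $L_j=U_j$, if $R\in\{\sum_jL_j,\sum_jU_j\}$, or if no other subset remains. Such a subset forms an independent separable problem, which we solve in linear time \cite{Brucker} and remove. These steps take $O(n)$ time, preserve convexity on the feasible set, and decrease no~$r_j$. If anything remains, then
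\begin{equation}
m\geq2,\qquad l_i<u_i\ \text{ for all }i,\qquad L_j<U_j\ \text{ for all }j,\qquad \sum_jL_j<R<\sum_jU_j.
\label{eq_reduced}
\end{equation}
We call such an instance \emph{reduced}.

\subsection{Convex instances}

For Problem~\LC{} and $S\in\cL$, let $F_S$ be the sum of the objective terms of all $S'\in\cL$ with $S'\subseteq S$. We use the following condition, which permits negative weights.

\begin{property}
\label{prop_convex}
For each $S\in\cL$, the function $F_S$ is convex on $\mathbb{R}^S$.
\end{property}

\begin{lemma}
\label{lemma_convex}
The objective of a reduced instance of Problem~\GBC{} is convex on the feasible set if and only if
\begin{enumerate}
\item[(a)] all $r_j$ are nonnegative, or
\item[(b)] one $r_j$ is negative, all others are positive, and $\sum_j1/r_j\leq0$.
\end{enumerate}
In both cases, the instance can be rewritten in $O(n)$ time as an instance of Problem~\LC{} of depth at most three that has Property~\ref{prop_convex}.
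\end{lemma}

\begin{proof}
By \eqref{eq_reduced}, we can choose totals strictly between $L_j$ and $U_j$ with sum $R$, and then variables strictly between $l_i$ and $u_i$ with these totals. Hence the objective is convex on the feasible set exactly if its Hessian is positive semidefinite on $\{\xi:\xi(\cN)=0\}$. For positive numbers $c_i$, the Cauchy--Schwarz inequality gives
\begin{equation}
\min\Big\{\sum_ic_i\xi_i^2:\sum_i\xi_i=\eta\Big\}=\eta^2\Big/\sum_i\frac1{c_i}.
\label{eq_cs}
\end{equation}
Thus the Hessian form of subset $j$ has minimum $r_j\eta_j^2$ subject to $\xi(\cN_j)=\eta_j$. The condition becomes $\sum_jr_j\eta_j^2\geq0$ whenever $\sum_j\eta_j=0$.

This holds in case~(a). There, the family consisting of the singletons, the sets $\cN_j$, and $\cN$ has Property~\ref{prop_convex}.

Suppose instead that $r_1<0$. Taking $\eta_1=-\eta_j=1$ shows that $r_j>0$ is necessary for $j\neq1$. Put $\rho:=(\sum_{j\neq1}1/r_j)^{-1}$. By \eqref{eq_cs}, the condition is now equivalent to $r_1+\rho\geq0$, which is~(b). Let $S:=\cN\setminus\cN_1$. On the feasible set,
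\[
\frac12w_1x(\cN_1)^2=-\frac1{2A_1}x(\cN_1)^2+\frac12r_1\big(R-x(S)\big)^2.
\]
We therefore give $\cN_1$ the weight $-1/A_1$ and add $S$ to the family, with the last term as its cost. By \eqref{eq_cs}, $F_{\cN_1}$ is convex, and the Hessian form of $F_S$ is at least $(\rho+r_1)\xi(S)^2\geq0$. The functions $F_{\cN_j}$ for $j\neq1$ and $F_{\cN}=F_{\cN_1}+F_S$ are convex as well.

In both cases, new sets receive the redundant bounds implied by $l$ and $u$. Sets that coincide are merged by adding their costs and intersecting their bounds.
\end{proof}

\subsection{Composition trees}
\label{sec_trees}

A \emph{cost function} is a continuous piecewise quadratic function on a nonempty compact interval, extended by $+\infty$. If it is convex, its \emph{curve} is $\Gamma(g):=\{(y,p):p\in\partial g(y)\}$. We call $y$ the \emph{amount} and $p$ the \emph{price}. The curve is a polygonal line that is nondecreasing in both coordinates and begins and ends with a ray of constant amount. Its corners are its \emph{breakpoints}. Points are compared componentwise.

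A \emph{composition tree} is a rooted tree $T$ in which each leaf $v$ has a convex cost function $g_v$, given by the sorted array of the segments and rays of its curve. Each inner node $v$ has a weight $w_v\in\mathbb{R}$ and is a \emph{series} or a \emph{parallel} node. With $c$ ranging over its children, we define
\begin{equation}
g_v(y):=\tilde g_v(y)+\frac12w_vy^2,\qquad
\tilde g_v(y):=\begin{cases}
\sum_cg_c(y)&\text{(series)},\\
\min\{\sum_cg_c(y_c):\sum_cy_c=y\}&\text{(parallel)}.
\end{cases}
\label{eq_value}
\end{equation}
The tree is \emph{convex} if every $g_v$ is convex and has a nonempty domain $[y_v^-,y_v^+]$. The domains can be computed from the leaves upward in linear time. We write $T_v$ for the subtree rooted at $v$ and $|T|$ for the number of nodes. The \emph{size} of $T$ is $|T|$ plus the number of breakpoints of its leaves.

Problem~\LC{} gives a tree of size $O(n)$ and height at most $2d$. A singleton becomes a leaf with its own cost and bounds. Any other set $S$ becomes a series node of weight $w_S$ with two children. One is a leaf with cost $b_Sy$ on $[L_S,U_S]$. The other is a parallel node of weight zero whose children represent the children of $S$ in~$\cL$.

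The function of the node of $S$ is then the minimum of $F_S$ subject to $x(S)=y$ and the bounds of all sets contained in~$S$. Partial minimization preserves convexity, so a feasible instance with Property~\ref{prop_convex} yields a convex tree.

\subsection{Monotonicity of states}

A \emph{state} $z$ of a tree assigns a point $z_v=(y_v,p_v)$ to each node. The point of a leaf must lie on its curve. At an inner node, with $\tilde p_v:=p_v-w_vy_v$, we require
\begin{equation}
\begin{aligned}
&y_c=y_v\ \text{ for all }c,&&\tilde p_v=\textstyle\sum_cp_c&&\text{(series)},\\
&p_c=\tilde p_v\ \text{ for all }c,&&y_v=\textstyle\sum_cy_c&&\text{(parallel)}.
\end{aligned}
\label{eq_state}
\end{equation}
The \emph{shared coordinate} of $v$ is the amount at a series node and the price at a parallel node. States of the subtrees $T_c$ combine into a state of $T_v$ exactly if their root points agree in this coordinate.

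\begin{lemma}
\label{lemma_opt}
In a state of a convex tree, $p_v\in\partial g_v(y_v)$ for every $v$. At every parallel node, the amounts of the children attain the minimum in \eqref{eq_value}.
\end{lemma}

\begin{proof}
We use induction from the leaves. At a parallel node, adding the subgradient inequalities of the children gives
\[
\sum_cg_c(y'_c)\geq\sum_cg_c(y_c)+\tilde p_v\Big(\sum_cy'_c-y_v\Big)
\]
for all $(y'_c)$. So the minimum is attained and $\tilde p_v\in\partial\tilde g_v(y_v)$. At a series node, the latter follows by the same addition. Both $g_v$ and $\tilde g_v$ are convex, and their one-sided derivatives at $y_v$ differ by $w_vy_v$. Hence $p_v\in\partial g_v(y_v)$.
\end{proof}

Consequently, the leaf amounts of any state with root amount $R$ solve the allocation problem. The next lemma shows that negative weights do not disturb the order of states.

\begin{lemma}
\label{lemma_mono}
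If two states of a convex tree satisfy $z_v\leq z'_v$ at all leaves, then they do so at all nodes.
\end{lemma}

\begin{proof}
If the claim holds for the children of $v$, then \eqref{eq_state} gives $y_v\leq y'_v$ and $\tilde p_v\leq\tilde p'_v$. If $y_v=y'_v$, this implies $p_v\leq p'_v$. If $y_v<y'_v$, then $p_v\leq p'_v$ by Lemma~\ref{lemma_opt} and the convexity of~$g_v$.
\end{proof}

\section{Solution approach}
\label{sec_sol}

\subsection{Outline}

We enclose the desired state between two states and repeatedly compute a state in between. Each step discards a quarter of the remaining leaf breakpoints, and subtrees without breakpoints are contracted. For a tree of bounded height, this already takes linear time.

The constant grows exponentially with the height. However, the time depends only on the square root of the number of breakpoints if the number of leaves is held fixed. For deep trees, we exploit this by first merging small subtrees into single leaves.

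\subsection{Computational aspects}

\subsubsection{Brackets and their contraction}

In a \emph{bracket} $B$, each leaf of a tree carries a bounded nondecreasing polygonal arc, possibly a single point, in place of a curve. States are defined by \eqref{eq_state} with the leaf points on these arcs. We require two things:
\begin{itemize}
\item there are given states $\underline z$ and $\bar z$ that put every leaf at the first and at the last point of its arc, respectively;
\item the statement of Lemma~\ref{lemma_mono} holds for the states of every subtree.
\end{itemize}
Every state $z$ of $B$ thus satisfies $\underline z\leq z\leq\bar z$. Two ordered states of a convex tree define a bracket, and the restriction $B_c$ of a bracket to a subtree is a bracket.

The breakpoints of $B$ are the corners in the interiors of its arcs. Let $N$ be their number, let $M\leq N$ be the number of leaves that have one, and let $|B|$ be the number of nodes. A state $z$ divides $B$ into a bracket $B^-(z)$ from $\underline z$ to $z$ and a bracket $B^+(z)$ from $z$ to $\bar z$, with $N^-(z)$ and $N^+(z)$ breakpoints. Each leaf point is stored with the array index of a segment containing it. The arrays are never copied, so forming $B^\pm(z)$ and counting breakpoints takes $O(|B|)$ time.

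A node is \emph{flat} if its subtree has no breakpoint. Since \eqref{eq_state} is linear, $(1-\theta)\underline z+\theta\bar z$ is a state of a flat subtree for every $\theta\in[0,1]$.

To \emph{contract} a bracket with $N\geq1$, consider each nonflat node that has flat children. Replace the subtrees of these children $c$ by a single leaf whose arc is a segment. Its first point has the shared coordinate common to the points $\underline z_c$ and, as its other coordinate, the sum of theirs. Its last point is obtained from the points $\bar z_c$ in the same way.

A state of the contracted tree \emph{lifts} to a state of $B$. If a new leaf is at the fraction $\theta$ of its segment, assign $(1-\theta)\underline z+\theta\bar z$ to the nodes it replaced, taking $\theta=0$ if the segment is a point. Lifting preserves the order at the leaves and does not change the retained nodes. Hence the contracted tree is again a bracket, with the same breakpoints.

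Contraction and lifting take $O(|B|)$ time. A contracted bracket of height at most $h$ has at most $(h+1)M$ nonflat nodes, and so at most $2(h+1)M$ nodes.

\subsubsection{Searching a bracket}

We solve two kinds of task by a joint recursion.
\begin{itemize}
\item A \emph{value task} specifies a coordinate of the root point and a number between the values of this coordinate in $\underline z$ and $\bar z$. It asks for a state in which the coordinate equals that number.
\item A \emph{rank task} specifies a real $\kappa\in[0,N]$. It asks for a state $z$ with $N^-(z)\leq\kappa$ and $N^+(z)\leq N-\kappa$.
\end{itemize}
Algorithm~\ref{alg_search} handles both. There, $N_c$ is the number of breakpoints of $B_c$. A weighted median is a value $t$ among the $t_c$ such that the children with $t_c\leq t$ and those with $t_c\geq t$ each have at least half of the total weight. It can be found in linear time \cite{Blum,JohnsonMizoguchi}.

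\begin{algorithm}[ht]
\caption{Solving a value or rank task on a bracket $B$.}
\label{alg_search}
\begin{algorithmic}[1]
\STATE If $N=0$, return a convex combination of $\underline z$ and $\bar z$ that solves the task
\STATE Contract $B$
\IF{the root is a leaf}
\STATE Let $z$ be its median breakpoint
\ELSE
\STATE For each nonflat child $c$, solve the rank task $\kappa=N_c/2$ on $B_c$; let $z^c$ be the result and $t_c$ the value at $c$ of the root's shared coordinate
\STATE Let $t$ be a weighted median of the values $t_c$ with weights $N_c$
\STATE For each child $c$, obtain a state with shared coordinate $t$: keep $z^c$ if $t_c=t$; otherwise solve a value task on $B_c^+(z^c)$ if $t_c<t$, on $B_c^-(z^c)$ if $t_c>t$, and on $B_c$ if $c$ is flat
\STATE Combine these states into a state $z$ of $B$
\ENDIF
\STATE If $z$ does not solve the task, recurse on $B^-(z)$ or $B^+(z)$ as in the proof of Lemma~\ref{lemma_search}
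\STATE Lift the solution and return it
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lemma_search}
Algorithm~\ref{alg_search} solves either task on a bracket of height at most $h$ in $O(|B|+15^h\sqrt{MN})$ time, with an absolute constant.
\end{lemma}

\begin{proof}
We use induction on $h$ and, for fixed $h$, on $N$. The case $N=0$ is immediate.

\emph{The pivot.} All children of the root have the same shared coordinate in $\underline z$, and likewise in $\bar z$. Each $t_c$ lies between these two values, and hence so does $t$. The value tasks in Line~8 are therefore well defined.

If $t_c\leq t$, the new state of $B_c$ is at least $z^c$, so at most $N_c/2$ of its breakpoints belong to $B^+(z)$. These children hold at least $N/2$ breakpoints. Together with the symmetric argument, this gives
\begin{equation}
N^+(z)\leq\tfrac34N,\qquad N^-(z)\leq\tfrac34N.
\label{eq_prune}
\end{equation}
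These bounds also hold if the root is a leaf.

\emph{The recursion.} An unsolved value task is passed to $B^-(z)$ if the coordinate in $z$ is too large, and to $B^+(z)$ otherwise.

For a rank task, suppose first that $N':=N^-(z)>\kappa$. We solve the task with the same $\kappa$ on $B^-(z)$. In $B$, its solution has at most $\kappa$ breakpoints below it and at most $(N'-\kappa)+(N-N')=N-\kappa$ above it. Suppose next that $N':=N^+(z)>N-\kappa$. We then use $\kappa':=\kappa-(N-N')\in[0,N']$ on $B^+(z)$. In $B$, the solution has at most $\kappa'+N-N'=\kappa$ breakpoints below it and at most $N'-\kappa'=N-\kappa$ above it.

\emph{The running time.} We prove a bound $C|B|+\tau_h\sqrt{MN}$, where $C|B|$ pays for Lines~1, 2, and~12 of the first call and $\tau_{-1}:=0$. A \emph{round} consists of Lines~3--11 of one call, in which we count only Lines~1, 2, and~12 of the call made in Line~11.

A round works on at most $2(h+1)M\leq2(h+1)\sqrt{MN}$ nodes and makes at most two calls per child. By the Cauchy--Schwarz inequality, $\sum_c\sqrt{M_cN_c}\leq\sqrt{MN}$. So the round costs at most
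\[
\big(2\tau_{h-1}+C'(h+1)\big)\sqrt{MN}
\]
for an absolute constant $C'$. From one round to the next, $M$ does not increase and $N$ decreases as in \eqref{eq_prune}. Since $\sum_{i\geq0}(3/4)^{i/2}<7.5$, we may take $\tau_h=15\tau_{h-1}+7.5\,C'(h+1)$. This gives $\tau_h=O(15^h)$.
\end{proof}

\subsubsection{Computing an initial bracket}

\begin{lemma}
\label{lemma_solve}
Let $T$ be a convex tree of height at most $h$ with $M$ leaves and $N$ leaf breakpoints. For any $R$ in the domain of the root, a state with root amount $R$ can be found in $O((h+1)|T|+15^h\sqrt{MN})$ time.
\end{lemma}

\begin{proof}
Consider a state of $T_v$ with $y_v=y_v^-$. In $O(|T_v|)$ time, we can lower its root price by any $\delta>0$ without changing an amount or raising a price. At a leaf, we move down the initial ray. At a parallel node, all children are at the left ends of their domains, and we recursively lower all their prices by $\delta$. At a series node, at least one child is at the left end of its domain, and we lower the price of one such child. Symmetrically, we can raise the root price if $y_v=y_v^+$.

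From the leaves upward, we now construct for each $v$ a bracket on $T_v$ whose extreme states have root amounts $y_v^-$ and $y_v^+$.
\begin{itemize}
\item At a leaf, choose two ordered points on the two rays.
\item At a parallel node, lower the root prices of the children's lower states to their minimum, and raise those of the upper states to their maximum.
\item At a series node, search the bracket $B_c$ of each child for a state $z$ with amount $y_v^-$. Then search $B_c^+(z)$ for a state with amount $y_v^+$.
\end{itemize}
In the last two cases, the states of the children combine into two states of $T_v$, which are ordered by Lemma~\ref{lemma_mono}. A final value task at the root gives amount~$R$.

By Lemma~\ref{lemma_search}, a node $v$ at distance $i$ from the root costs $O(|T_v|+15^{h-i}\sqrt{M_vN_v})$, where $M_v$ and $N_v$ count the leaves and leaf breakpoints of $T_v$. For fixed $i$, these subtrees are disjoint and together cost $O(|T|+15^{h-i}\sqrt{MN})$. Summing over $i$ proves the claim.
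\end{proof}

\subsubsection{Computing entire curves}

Our last tool adapts the balanced-tree merging of \cite{BrownTarjan}, in the way that \cite{BoothTarjan} uses search trees for linear costs.

\begin{lemma}
\label{lemma_curve}
In a convex tree of size $\sigma$, the root curve has at most as many breakpoints as all leaves together. It can be computed in $O(\sigma\log(2\sigma))$ time. Within the same time, any given point on it can be extended to a state.
\end{lemma}

\begin{proof}
See Appendix~\ref{app_curve}.
\end{proof}

\section{Algorithms for convex and nonconvex instances}
\label{sec_alg}

\subsection{An $O(n)$ time algorithm for convex instances}

We start with laminar families and then specialize to the original problem.

\begin{theorem}
\label{th_laminar}
Instances of Problem~\LC{} of depth $d$ with Property~\ref{prop_convex} can be solved in $O(n\min\{d,\log n\})$ time.
\end{theorem}

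\begin{proof}
Build the tree of Section~\ref{sec_trees}, of size $\sigma=O(n)$ and height $h\leq2d$, and decide feasibility by computing the domains. By Lemma~\ref{lemma_opt}, it suffices to find a state with root amount $R$. Put $s:=256^h$. If $\sigma\leq s$, then $\log\sigma=O(h)$ and Lemma~\ref{lemma_curve} gives the bound. Otherwise $h=O(\log\sigma)$, and we show that $O(\sigma h)$ time suffices.

Call a node \emph{large} if its subtree has size greater than $s$. Each level has at most $\sigma/s$ large nodes. For each large node, greedily divide the subtrees of its children that are not large into bundles of total size at most $2s$, so that all bundles but at most one have size greater than $s$. All bundles are disjoint, so there are at most $(h+2)\sigma/s$ of them.

Place each bundle under a new node that has weight zero and the type of the parent. The new node has a convex function with nonempty domain, and the parent's function is unchanged. Compute the curve of the new node by Lemma~\ref{lemma_curve} and turn the node into a leaf. This takes $O(\sigma\log s)=O(\sigma h)$ time in total.

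The resulting convex tree has height at most $h$, $O(h\sigma/s)$ nodes, and at most $\sigma$ leaf breakpoints. Lemma~\ref{lemma_solve} finds a state of it with root amount $R$ in time
\[
O\Big(\frac{h^2\sigma}{256^h}+\sigma\sqrt h\,\Big(\frac{15}{16}\Big)^h\Big)=O(\sigma).
\]
Lemma~\ref{lemma_curve} extends this state into the bundles in $O(\sigma h)$ time.
\end{proof}

\begin{theorem}
\label{th_linear}
In $O(n)$ time, one can decide whether an instance of Problem~\GBC{} is feasible with an objective that is convex on the feasible set and, if so, compute an optimal solution.
\end{theorem}

\begin{proof}
Reduce the instance as in Section~\ref{sec_elim}, test the conditions of Lemma~\ref{lemma_convex}, and apply Theorem~\ref{th_laminar} with $d\leq3$.
\end{proof}

The bound is optimal because the output has $n$ entries. Since the height is bounded here, one can also skip the bundles and apply Lemma~\ref{lemma_solve} directly.

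\subsection{An exact algorithm for instances with $k$ nonconvex subsets}

Lemma~\ref{lemma_mono} can fail in the presence of nonconvex subsets. Instead, we split these subsets into two halves. The halves interact only through the convex remainder of the problem, which produces a Monge matrix. To evaluate its entries, we must minimize the value function of the remainder plus a quadratic that may be concave. The next lemma does this, using roots of polynomials of bounded degree.

\begin{lemma}
\label{lemma_query}
A cost function $g$ with at most $N\geq2$ pieces can be preprocessed in $O(N\log^2N)$ time so that the following query takes $O(\log^2N)$ time: given $\alpha,\beta\in\mathbb{R}$ and a closed subinterval $I$ of its domain, minimize $g(y)-\alpha y^2-\beta y$ over $I$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app_query}.
\end{proof}

We also use two known results. First, the lower envelope of $K$ quadratic functions, each defined on an interval, has $O(K\log K)$ pieces and can be computed in $O(K\log^2K)$ time. This is a weak form of the bounds from Davenport--Schinzel sequences of order four \cite{SharirAgarwal}. Second, call a real matrix $E$ \emph{Monge} if $E_{ij}+E_{i'j'}\leq E_{ij'}+E_{i'j}$ for $i<i'$ and $j<j'$. All its row minima can be found with a number of entry evaluations and other operations that is linear in the number of rows plus columns \cite{SMAWK}.

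\begin{theorem}
\label{th_nonconvex}
A global optimum of an instance of Problem~\GBC{} with at most $k$ nonconvex subsets can be computed
\begin{enumerate}
\item[(a)] in $O(n\log n)$ time if $k=1$;
\item[(b)] in $O(n^{\lceil k/2\rceil}\log^3n)$ time for every fixed $k\geq2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Section~\ref{sec_elim} and Theorem~\ref{th_linear}, we may assume that the instance is reduced and that exactly $\cN_1,\ldots,\cN_k$ are nonconvex, with $k\geq1$.

For $1\leq j\leq k$, let $g_j(y)$ be the least cost of subset $j$ when its total is $y\in[L_j,U_j]$. Let $g_0(y)$ be the least cost of all other subsets when their joint total is $y$. If there are none, $g_0$ is zero on $\{0\}$. Both $g_0$ and the functions $g_j(y)-\frac12w_jy^2$ are root functions of convex trees. By Lemma~\ref{lemma_curve} and integration, we obtain $g_0,\ldots,g_k$ up to additive constants in $O(n\log n)$ time, with $O(n)$ pieces in total. The same lemma recovers $x$ from the totals. It remains to solve
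\begin{equation}
\min\Big\{\sum_{j=0}^kg_j(y_j):\sum_{j=0}^ky_j=R\Big\}.
\label{eq_master}
\end{equation}
For $k=1$, merge the lists of pieces of $g_1(y)$ and $g_0(R-y)$, and minimize a quadratic on each resulting interval. This proves~(a). Now let $k\geq2$.

\emph{Step 1: extending $g_0$.} Choose $\Lambda$ greater than the absolute value of every slope on a piece of $g_0,\ldots,g_k$. Extend $g_0$ linearly, with slope $-\Lambda$ to the left and $\Lambda$ to the right, to a compact interval containing all possible values of $R-\sum_{j\geq1}y_j$. The extension is convex.

The optimal solutions of \eqref{eq_master} do not change. Indeed, if $y_0$ lies to the right of the original domain, feasibility of the instance implies $y_j<U_j$ for some $j\geq1$. Moving a small amount from $y_0$ to $y_j$ then lowers the cost. The other side is symmetric.

\emph{Step 2: combining pieces.} Consider the minimum of a sum of at most $k$ univariate quadratics, each on a compact interval, when the sum of the variables is a parameter $s$. We claim that it is the lower envelope of at most $3^k$ quadratic functions of $s$ on closed intervals, each with an associated feasible solution that is affine in~$s$.

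Declare each variable to be at its left end, at its right end, or free. Keep a declaration if the Hessian of the free variables is positive definite on the vectors with sum zero. If we ignore the bounds of the free variables, the minimizer is then unique and affine in $s$. It respects these bounds for $s$ in a closed interval, possibly empty, and its cost is quadratic in $s$. A declaration without free variables gives a single point.

For a given $s$, take a minimizer with the fewest variables strictly inside their intervals, and declare these free. Along directions with sum zero in the free variables, the first derivative vanishes and the second is nonnegative. If the second were zero in a nonzero direction, we could move at constant cost until another bound is reached. Hence this declaration was kept, which proves the claim.

\emph{Step 3: the two halves.} Split $\{1,\ldots,k\}$ into nonempty sets $H_1,H_2$ of size at most $\lceil k/2\rceil$, and put
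\[
G_e(s):=\min\Big\{\sum_{j\in H_e}g_j(y_j):\sum_{j\in H_e}y_j=s\Big\},\qquad e=1,2.
\]
The domain of $G_e$ is a nondegenerate interval. On it, $G_e$ is $\Lambda$-Lipschitz, because any other feasible sum can be reached by moving all variables in the same direction.

Apply Step~2 to every choice of one piece from each $g_j$, $j\in H_e$. This expresses $G_e$ as the lower envelope of $K=O(n^{\lceil k/2\rceil})$ quadratics on intervals. By continuity, those defined at a single point can be dropped. In $O(K\log^2K)$ time, we obtain $G_e$ as $O(K\log K)$ consecutive closed pieces, each with an affine formula for optimal values~$y_j$.

\emph{Step 4: the matrix.} Problem~\eqref{eq_master} now asks for the minimum of
\[
f(s,t):=G_1(s)+G_2(R-t)+g_0(t-s)
\]
over a rectangle, on which $f$ is finite by Step~1. For $s\leq s'$ and $t\leq t'$, the numbers $t-s$ and $t'-s'$ lie between $t-s'$ and $t'-s$, and both pairs have the same sum. So the convexity of $g_0$ gives
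\begin{equation}
f(s,t)+f(s',t')\leq f(s,t')+f(s',t).
\label{eq_monge}
\end{equation}
Let $I_1,I_2,\ldots$ and $J_1,J_2,\ldots$ be the intervals of the pieces of $G_1(s)$ and $G_2(R-t)$, from left to right. Let $E_{ij}$ be the minimum of $f$ on $I_i\times J_j$. For $i<i'$ and $j<j'$, apply \eqref{eq_monge} to minimizers $(s,t')$ for $E_{ij'}$ and $(s',t)$ for $E_{i'j}$. This shows that $E$ is Monge.

To evaluate $E_{ij}$, apply Step~2 to the two pieces, whose variables $s$ and $R-t$ have sum $R-y_0$. This gives at most nine quadratics in $y_0$ on intervals. Minimizing the sum of $g_0$ and one of them is a query of Lemma~\ref{lemma_query}. Hence an entry and a point attaining it take $O(\log^2n)$ time. Matrix searching finds the smallest entry with $O(K\log K)$ evaluations, which proves~(b).
\end{proof}

\subsection{Lower bounds and the integer problem}

We first show that Theorem~\ref{th_nonconvex}(a) is optimal. In particular, Theorem~\ref{th_linear} does not extend to all instances whose Hessian has one negative eigenvalue.

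\begin{theorem}
\label{th_lower}
Every algebraic computation tree that solves Problem~\GBC{} with two subsets, one of which is nonconvex, has depth $\Omega(n\log n)$ in the worst case.
\end{theorem}

\begin{proof}
We use $n+1$ variables, $R=0$, and redundant subset bounds. Let $\cN_1=\{1,\ldots,n\}$ with $w_1=-2$, $a_i=1$, and $x_i\in[0,1]$. The coefficients $b_1,\ldots,b_n$ form the input. Let $\cN_2=\{n+1\}$ with $w_2=b_{n+1}=0$, $a_{n+1}=1$, and $x_{n+1}\in[-n,0]$. Eliminating $x_{n+1}$ leaves the objective
\[
\sum_{i\leq n}b_ix_i-\sum_{i<i'\leq n}x_ix_{i'}
\]
on $[0,1]^n$. It is affine in each variable, so its minimum is $\min_{S\subseteq\cN_1}\big(b(S)-\binom{|S|}2\big)$.

Given an optimal solution, $O(n)$ further operations test whether the minimum is nonnegative, $\sum_ib_i=\binom n2$, and $\sum_ib_i^2=\sum_{i=0}^{n-1}i^2$. By Rado's theorem \cite{Rado}, the first two conditions say that $b$ is a convex combination of the permutations of $(0,\ldots,n-1)$. By strict convexity of the squared norm, the third then says that $b$ is one of these permutations. The accepted set thus has $n!$ connected components. By Ben-Or's theorem \cite{BenOr}, deciding membership in a subset of $\mathbb{R}^n$ with $n!$ components requires depth $\Omega(\log n!)-O(n)$.
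\end{proof}

In the $k$-SUM problem, we are given $k$ sets with $n$ numbers in total and a target $R$. The question is whether $R$ is a sum of one number from each set.

\begin{theorem}
\label{th_ksum}
The $k$-SUM problem reduces in $O(n\log n)$ time to Problem~\GBC{} with at most $n$ variables and at most $k$ subsets.
\end{theorem}

\begin{proof}
Sort each set and translate it to have minimum zero, adjusting $R$. Drop sets with one element. For a set $0=c_0<\cdots<c_q$, put $\delta_i:=c_i-c_{i-1}$. Create a subset with weight $-1$, redundant subset bounds, and variables $x_i\in[0,\delta_i]$ with $a_i=\frac12$ and $b_i=c_{i-1}+\delta_i/4$.

The separable marginal cost of $x_i$ ranges over $[c_{i-1}+\delta_i/4,\,c_i-\delta_i/4]$. So for a given total $y$, the variables are filled in the order of their indices. For $y\in(c_{i-1},c_i)$, the least cost of the subset has derivative $\delta_i/4-(y-c_{i-1})/2$. Integrating from zero shows that this cost equals $(y-c_{i-1})(c_i-y)/4$ on $[c_{i-1},c_i]$. It is nonnegative and vanishes exactly on the given set. Hence the answer is yes exactly if the instance is feasible with optimal value zero.
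\end{proof}

The exponent $\lceil k/2\rceil$ in Theorem~\ref{th_nonconvex} is that of the classical meet-in-the-middle algorithm for this special case. Under the exponential time hypothesis, $k$-SUM has no $n^{o(k)}$ time algorithm in the bit model \cite{PatrascuWilliams}, so neither does our problem.

Finally, we turn to the conjecture in \cite[Section~5.3]{SGH} that the integer version is solvable in strongly polynomial time if all $r_j$ are positive.

\begin{theorem}
\label{th_integer}
Problem~\GBC{} with the constraint $x\in\mathbb{Z}^n$ is NP-hard, even if $|\cN_j|=2$ and $r_j>0$ for all~$j$.
\end{theorem}

\begin{proof}
Take a subset sum instance with positive integers $c_1,\ldots,c_m$ and target $0\leq R\leq\sum_jc_j$. After doubling all numbers, $q_j:=c_j-1\geq1$. Give subset $j$ the variables $\xi_j\in[0,1]$ and $\eta_j\in[0,q_j]$, the bounds $L_j=0$ and $U_j=c_j$, and the cost
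\[
(q_j\xi_j-\eta_j)^2+\xi_j^2-\xi_j
=-q_j(\xi_j+\eta_j)^2+(q_j^2+q_j+1)\xi_j^2+(q_j+1)\eta_j^2-\xi_j.
\]
The right-hand side has the required form. The left-hand side is strictly convex, so $r_j>0$. On the integer points of the box, the cost is nonnegative and vanishes only at $(0,0)$ and $(1,q_j)$, whose totals are $0$ and $c_j$. Thus the optimal value is zero exactly if some of the $c_j$ sum to~$R$.
\end{proof}

\section{Concluding remarks}
\label{sec_concl}

Problem~\GBC{} takes linear time whenever it is a convex program. One nonconvex subset raises the worst-case complexity to $\Theta(n\log n)$, two still allow near-linear time, and any fixed number allows polynomial time. With integer variables, negative weights make even strictly convex instances NP-hard.

These results are worst-case operation counts. We have not implemented the algorithms, and for small subsets the simpler methods of \cite{SGH} may well be faster in practice. Two questions remain open here. The first is whether the dependence on the depth can be removed from Theorem~\ref{th_laminar}. The second is whether instances with two nonconvex subsets can be solved in $O(n\log n)$ time, which would match Theorem~\ref{th_lower}.

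\appendix
\section{Proofs of Lemmas~\ref{lemma_curve} and~\ref{lemma_query}}

\subsection{Proof of Lemma~\ref{lemma_curve}}
\label{app_curve}

\begin{proof}
Insert nodes of weight zero so that every node has at most two children. This preserves convexity and at most doubles the size. The curve $\Gamma(g_v)$ is the image of $\Gamma(\tilde g_v)$ under $(y,p)\mapsto(y,p+w_vy)$. This map preserves the order along the curve and the number of breakpoints. It thus remains to obtain $\Gamma(\tilde g_v)$ from the curves of two children.

\emph{Adding two curves.} The \emph{section} of a curve at $t$ is the interval of values of the other coordinate at points whose shared coordinate is $t$. Each section of $\Gamma(\tilde g_v)$ is the Minkowski sum of the children's sections. At a series node, this holds because one-sided derivatives add. At a parallel node, it holds because $y$ minimizes $\tilde g_v(y)-py$ exactly if it is a sum of minimizers of the functions $g_c(y_c)-py_c$.

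We count the breakpoints at a value $t$ for which both sections are nonempty. If one section is nondegenerate, the breakpoints of the sum at $t$ correspond to the finite endpoints of its section. The nondegenerate summand has at least as many finite endpoints, and these are breakpoints too. If both sections are single points and neither is a breakpoint, both curves are graphs of affine functions near $t$, and so is the sum. Hence the sum has at most as many breakpoints as the two children together, which proves the first claim.

\emph{The data structure.} Store the segments and rays of a curve in order in a 2-3 tree. Searching by either coordinate, splitting, and concatenating take logarithmic time \cite{AHU}. Each tree node holds a pending affine map of the plane, which is passed to its children when the node is visited. An affine map can thus be applied to a whole tree in constant time.

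Let the subtrees of the two children have sizes $\sigma_1\geq\sigma_2$. List the at most $\sigma_2$ values of $t$ at which the second curve has a breakpoint or a nondegenerate section. They cut the plane into open strips. In each strip, the second curve is absent or is the graph of an affine function of $t$. In the first case the sum is absent too. In the second case it is the image of the first curve's part in the strip under one invertible affine map.

Split the first curve at the middle listed value and treat the two sides recursively. When a single strip remains, discard its part or apply its map. On returning, concatenate the two results with the sum of the sections at the middle value, and fuse collinear segments at the junctions.

At recursion level $i$, we perform $O(1)$ operations on each of $O(2^i)$ trees, which have $O(\sigma_1)$ segments in total. By concavity of the logarithm, this costs $O(2^i\log(2+\sigma_1/2^i))$. Since $2^i=O(\sigma_2)$, all levels together cost
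\[
O\Big(\sigma_2\log\frac{\sigma_1+\sigma_2}{\sigma_2}\Big).
\]
Charge this equally to the $\sigma_2$ units of size of the smaller subtree. The charges to one unit telescope along its path to the root and sum to $O(\log(2\sigma))$. This proves the time bound.

\emph{Recovering a state.} Record all changes to the data structure and undo them in reverse order. When the step of a node $v$ has been undone, its point is known and the curves of its children are available. Two searches give their sections at the shared coordinate of $(y_v,p_v-w_vy_v)$. We choose one value from each section so that the two have the required sum. This adds $O(\log(2\sigma))$ time per node.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma_query}}
\label{app_query}

\begin{proof}
We may assume that all pieces have positive length. A query interval consists of at most two partial pieces and $O(\log N)$ dyadic blocks of whole pieces. Each piece lies in $O(\log N)$ such blocks. It therefore suffices to answer queries over the whole domain in $O(\log N)$ time after $O(N\log N)$ preprocessing, and to build this structure for every block.

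\emph{Comparing pieces.} Number the pieces from left to right. Let $\mu_i(\alpha,\beta)$ be the minimum of $g(y)-\alpha y^2-\beta y$ on piece $i$, which takes constant time to compute. Let $i<j$ and let $c$ be the right end of piece $i$. Then $\mu_i+\beta c$ is nondecreasing in $\beta$, and $\mu_j+\beta c$ is nonincreasing. So the continuous function $\mu_i-\mu_j$ is nondecreasing in $\beta$. It tends to $\pm\infty$ as $\beta\to\pm\infty$, since both ends of piece $i$ lie strictly to the left of the corresponding ends of piece $j$. Hence there is a threshold $\beta_{ij}(\alpha)$ with
\[
\mu_i\leq\mu_j\iff\beta\leq\beta_{ij}(\alpha).
\]

For $e<i<j$, define
\[
D(e,i,j):=\{\alpha:\text{there is a }\beta\text{ with }\mu_e>\mu_i\text{ and }\mu_i\leq\mu_j\}
=\{\alpha:\beta_{ei}(\alpha)<\beta_{ij}(\alpha)\}.
\]
This set is closed downward. To see this, take a witness $\beta$ for $\alpha$ and a minimizer $y^*$ on piece $i$. Adding $\delta(y-y^*)^2$ with $\delta>0$ keeps the minimum on piece $i$ and decreases no other minimum. Up to a constant, it replaces $(\alpha,\beta)$ by $(\alpha-\delta,\beta+2\delta y^*)$.

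Each set $D(e,i,j)$ is therefore empty, all of $\mathbb{R}$, or an open or closed left half-line. In particular, these sets are totally ordered by inclusion. Each is defined by a first-order formula of constant size in the data of three pieces. By quantifier elimination over the reals, it is determined by the signs of a constant number of polynomials in $\alpha$ of bounded degree. So it can be computed in constant time.

\emph{Preprocessing.} Let $P_0$ be the list of all pieces. While $P_t$ has at least three entries, choose a consecutive triple whose set $D$ is smallest, call this set $D_t$, and delete the middle entry to obtain $P_{t+1}$. For the last list, put $D_t:=\mathbb{R}$. A deletion changes $O(1)$ triples, so a heap carries out this process in $O(N\log N)$ time.

Store the consecutive pairs of the lists $P_t$ in a balanced search tree, keeping all versions by path copying \cite{SarnakTarjan}. Also store the nested sets $D_0\cup\cdots\cup D_t$. This again takes $O(N\log N)$ time.

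\emph{Queries.} Given $(\alpha,\beta)$, find the first $t$ with $\alpha\in D_t$ by binary search on the nested sets. Let $i^*$ be the smallest index that minimizes $\mu_i$. Then $\alpha\in D(e,i^*,j)$ for all $e<i^*<j$. Since $\alpha\notin D_{t'}$ for $t'<t$, the index $i^*$ has not been deleted and belongs to $P_t$.

By the choice of $D_t$, the value $\alpha$ lies in the set of every consecutive triple of $P_t$. The thresholds of consecutive pairs are thus increasing along $P_t$. Consequently, the values $\mu_i$ along this list first strictly decrease and then do not decrease. One descent in version $t$ of the search tree finds the first consecutive pair $(i,j)$ with $\mu_i\leq\mu_j$, and then $i^*=i$. If there is no such pair, $i^*$ is the last entry. The query takes $O(\log N)$ time.
\end{proof}

\end{document}
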